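# How Often Does the Contextual Gradient Vanish? Stationary Points and Cycles under Nearest-Neighbor Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** Contextual gradient descent (CGD) averages cost gradients over the historical records nearest to the current decision and context. We ask whether this average has a zero. For smooth, strongly convex problems with a unique stable point, we find the limit law of the number of zeros when the number $k$ of neighbors grows polynomially and sublinearly in the sample size. The law is mixed Poisson, and its mean $\lambda$ is a ratio of two determinants that does not depend on $k$. The probability that a zero exists tends to a limit between $(1-e^{-2\lambda})/2$ and $1-e^{-\lambda}$. The law changes at the value of $k$ that balances bias and noise. Below this value it is Poisson. Above it, the variance is $\lambda+\lambda^2$ in every dimension, and the law is geometric for scalar decisions. Below the threshold we also find the joint law of the numbers of cycles of constant-step CGD, and show that the number of attracting cycles diverges.

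**Key words:** contextual optimization, decision dependency, nearest neighbors, Kac–Rice formula, local time

## 1 Introduction

A decision maker who observes a context $z$, and whose decision $x\in\mathbb R^d$ shifts the distribution of an uncertain parameter $y$, faces the problem

$$\min_x\ \mathbb E_{y\sim P_{(x,z)}}[l(x,y)].$$

The distributions are unknown, and only records $(x^i,z^i,y^i)_{i\le N}$ are available. The paper *Tackling Decision Dependency in Contextual Stochastic Optimization* (henceforth TDD) proposes to descend along a weighted average of the sample gradients. With its $k$-nearest-neighbor (kNN) weights, this *contextual gradient* is

$$\hat G_N(x)=F_{S(x)}(x),\qquad F_S(x)=\frac1k\sum_{i\in S}\nabla_xl(x,y^i), \tag{1}$$

where $S(x)$ indexes the $k$ pairs $(x^i,z^i)$ closest to $(x,z)$. For strongly convex costs, TDD bounds the distance from the iterates to the *stable point*, the zero of the expected gradient.

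We ask whether $\hat G_N$ itself has a zero. Each set $S$ of records prescribes one decision $\hat x_S$, the minimizer of its average cost. A zero of $\hat G_N$ is a decision prescribed by its own neighbors. If there is none, then solving the weighted sample problem at any decision recommends a different decision.

Uniform consistency does not settle the question, because $\hat G_N$ is discontinuous. Its jumps shrink as $N$ grows, but they also become more numerous. We show that the probability of having no zero tends to a limit strictly between zero and one.

### 1.1 Contributions

**Limit law for stationary points.** Theorem 1 gives the limit distribution of the number of zeros in all decision and context dimensions. It covers values of $k$ below, at and above the threshold $N^{2/(D+2)}$, where $D$ is the dimension of $(x,z)$.

**An obstruction that tuning does not remove.** For every $k$ in our range, $\hat G_N$ has no zero with limiting probability at least $e^{-\lambda}$. Constant-step CGD then converges from no initial point (Corollary 1). This happens even though the population iteration is a contraction.

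**Limit law for cycles.** Below the threshold, the numbers of cycles of different periods converge to independent Poisson variables with explicit means (Theorem 2).

### 1.2 Applications

**Multi-product pricing.** Let $x$ hold the prices of $d$ products and $y$ their demands. Take $l(x,y)=-x^Ty+\frac\gamma2\|x-x_0\|^2$, with a reference price $x_0$. If mean demand has price Jacobian $-bI$ at the stable point, then $\lambda=(1+b/\gamma)^{-d}$. The limiting probability that a stationary price vector exists therefore decays exponentially in $d$. For ten products and $b=\gamma/2$, it is about $1.7\%$ in every regime.

### 1.3 Literature Review

**Weighted sample averages.** The weights in (1) come from Bertsimas and Kallus (2020), who prove asymptotic optimality of the weighted sample problem. Portier (2021) develops Gaussian limit theory for nearest-neighbor averages. Sun and Yu (2026) embed kNN regression in decision-dependent stochastic programs. These works and TDD concern accuracy and computation. Counting zeros requires control at the much finer scale on which a single neighbor changes.

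**Stable points.** Perdomo et al. (2020) prove existence and uniqueness under a contraction condition. They also construct a discontinuous model without a stable point, and Jagadeesan et al. (2021) obtain nonexistence in strategic classification. Farina and Perdomo (2026) avoid such obstacles by randomizing the decision. Cutler et al. (2024) and Li et al. (2025) prove central limit theorems when fresh data follow every decision. Here the true model is regular, and nonexistence comes from reusing one dataset. We know of no earlier limit law for the zeros or cycles of (1).

**Random equations.** The closest precedents are one-dimensional. Reeds (1985) finds a Poisson law for the spurious maxima of the Cauchy likelihood. Nair et al. (1986) find geometric laws, governed by ratios of slopes, for crossings of empirical distribution functions. Poisson cycle counts with means $1/p$ are classical for random permutations (Arratia and Tavaré 1992). Our proofs use the Kac–Rice method (Azaïs and Wschebor 2009) and the construction of local times by local nondeterminism (Pitt 1978). The additional difficulty is that our field is discontinuous and non-Gaussian, and its values at nearby points can have a singular joint law.

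**Organization.** Section 2 sets up the model and Section 3 states the results. Section 4 evaluates the limits and Section 5 concludes. The proofs are in the E-Companion.

**Preliminaries.** We write $\|\cdot\|$ for Euclidean and operator norms, $B(x,t)$ for a ball, and $\omega_n$ for the volume of the unit ball in $\mathbb R^n$, with $\omega_0=1$. Positive constants $c,C$ may change between occurrences and do not depend on $N$.

## 2 Problem Setting and Limiting Objects

### 2.1 Problem Setting and Assumptions

Fix $z\in\mathbb R^{D-d}$, where $D=d$ is allowed. Write $\bar x=(x,z)$ and $u^i=(x^i,z^i)$. The records are i.i.d., and $y^i$ has law $P_{u^i}$ given $u^i$. Ties between neighbors are broken by index. Put

$$m(x,u)=\mathbb E_{y\sim P_u}\nabla_xl(x,y),\qquad G(x)=m(x,\bar x).$$

**ASSUMPTION 1 (Strongly convex cost).** *The parameter $y$ lies in a compact set $\Omega$. Both $\nabla_xl$ and $\nabla_x^2l$ are continuous on $\mathbb R^d\times\Omega$, and $0\prec\gamma I\preceq\nabla_x^2l\preceq\beta I$.*

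Let $\mathcal X$ be the closed ball about the origin of radius $1+\max_y\|\nabla_xl(0,y)\|/\gamma$.

**ASSUMPTION 2 (Regular data).** *The vector $u^i$ has a density $\rho$ that is continuous and positive near $\mathcal X\times\{z\}$. The map $u\mapsto P_u$ is weakly continuous, and $m$ is continuously differentiable. Under $P_u$, the vector $\nabla_xl(x,y)$ has a density on $\mathbb R^d$, bounded uniformly for $(x,u)$ in compact sets.*

In the pricing example, the last condition asks for demand to have a bounded density.

**ASSUMPTION 3 (Weak decision dependency).** *For some $\gamma'<\gamma$ and all $x,x_1,x_2$,*

$$\|m(x,\bar x_1)-m(x,\bar x_2)\|\le\gamma'\|x_1-x_2\|.$$

This follows from the $\varepsilon$-sensitivity assumption of TDD if $\nabla_xl$ is $L_{2g}$-Lipschitz in $y$ and $\varepsilon L_{2g}<\gamma$. For $0<\eta\le1/\beta$, it makes $x-\eta G(x)$ a contraction with factor $\theta=1-\eta(\gamma-\gamma')$. Hence $G$ has a unique zero $x_{PS}$, which is interior to $\mathcal X$. Define

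$$H=\partial_xm(x_{PS},\bar x_{PS}),\qquad J=DG(x_{PS}),\qquad \lambda=\frac{\det H}{\det J}. \tag{2}$$

The matrix $H$ is the Hessian with the distribution held fixed, while $J$ also includes the response of the distribution. Since $\|I-\eta J\|\le\theta<1$, we have $\det J>0$. Let $\Sigma$ be the covariance of $\nabla_xl(x_{PS},y)$ under $P_{\bar x_{PS}}$. It is positive definite by Assumption 2.

The typical neighborhood radius is $h=\big(k/(N\rho(\bar x_{PS})\omega_D)\big)^{1/D}$.

**ASSUMPTION 4 (Number of neighbors).** *For some $a>0$, $N^a\le k\le N^{1-a}$, and $h\sqrt k\to\tau\in[0,\infty]$.*

The cases $\tau=0$, $0<\tau<\infty$ and $\tau=\infty$ correspond to $k$ of smaller, equal and larger order than $N^{2/(D+2)}$. Assumptions 1–4 hold throughout.

### 2.2 Stationary Points and Cycles

Fix a step size $0<\eta\le1/\beta$. One CGD step is the map $\Phi(x)=x-\eta\hat G_N(x)$. Let $Z_N$ be the number of zeros of $\hat G_N$, which we call *stationary points*. Let $C_{N,p}$ be the number of orbits of $\Phi$ with least period $p$, so that $C_{N,1}=Z_N$.

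**PROPOSITION 1 (Localization).** *With probability tending to one, all periodic points of $\Phi$ lie within $Ch+k^{-1/2}\log^2N$ of $x_{PS}$.*

Thus the behavior described below takes place at the scale of the statistical error. It does not conflict with the consistency of CGD.

### 2.3 Local Time

Let $K(t)$ be the fraction of a unit ball in $\mathbb R^D$ covered by a translate at distance $t$. With $c_0=\omega_{D-1}/\omega_D$, we have $K'(t)=-c_0(1-t^2/4)^{(D-1)/2}$ for $t<2$, and $K(t)=0$ for $t\ge2$. Set

$$\Gamma_\tau(t)=2\big(1-K(t/\tau)\big)\quad(0<\tau<\infty),\qquad\Gamma_\infty(t)=t.$$

For $\tau>0$, let $W:\mathbb R^d\to\mathbb R^d$ be $\Sigma^{1/2}$ times a vector of independent copies of a centered Gaussian field $\zeta$ with

$$\zeta(0)=0,\qquad \operatorname{Var}(\zeta(t)-\zeta(t'))=\Gamma_\tau(\|t-t'\|).$$

For $\tau=\infty$, $\zeta$ is Lévy's Brownian motion. Otherwise it has the increments of white noise averaged over a moving ball. Let $\phi_\epsilon$ be the $N(0,\epsilon I)$ density.

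**PROPOSITION 2 (Local time).** *For $\tau>0$ and $R<\infty$, the limit*

$$\Lambda_R=\det J\cdot\lim_{\epsilon\to0}\int_{B(0,R)}\phi_\epsilon(Jt+W(t))\,dt$$

*exists in every $L^n$. If $q_{\mathbf t}$ is the density of $(W(t_1),\dots,W(t_n))$, then*

$$\mathbb E\Lambda_R^n=(\det J)^n\int_{B(0,R)^n}q_{\mathbf t}(-Jt_1,\dots,-Jt_n)\,d\mathbf t\le C_R^n\,n!. \tag{3}$$

We write $\Lambda=\Lambda_\infty$ for the increasing limit of $\Lambda_R$.

## 3 Limit Laws and Convergence Analysis

### 3.1 Number of Stationary Points

**THEOREM 1 (Limit law).** *There is a random variable $L\ge0$ with $\mathbb EL=1$ such that*

$$\lim_{N\to\infty}\Pr(Z_N=n)=\mathbb E\Big[e^{-\lambda L}\frac{(\lambda L)^n}{n!}\Big],\qquad n\ge0.$$

*(a) If $\tau=0$, then $L=1$ and the limit is Poisson.*

*(b) If $\tau>0$, then $\Pr(L\in dv)=v^{-1}\Pr(\Lambda\in dv)$ on $(0,\infty)$, with any remaining mass at zero.*

*(c) The variance of the limit law lies strictly between $\lambda$ and $\lambda+\lambda^2$ if $0<\tau<\infty$. It equals $\lambda+\lambda^2$ if $\tau=\infty$.*

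*(d) If $\tau=\infty$ and $d=1$, then $\Pr(Z_N=n)\to\lambda^n/(1+\lambda)^{n+1}$.*

*Proof sketch:* Between jumps, $\hat G_N$ has derivative close to $H$. Across many jumps, its mean has slope $J$. The Kac–Rice formula weights each zero by the first determinant, and integration over its location divides by the second. Zeros fluctuate on the scale $k^{-1/2}$. If this is much larger than $h$, different zeros use disjoint records and are nearly independent. If it is much smaller, they form one cluster of width about $1/(kh)$, where the field has Brownian increments.

**COROLLARY 1 (Nonexistence and nonconvergence).** *In every regime,*

$$\frac{1-e^{-2\lambda}}2\le\lim_{N\to\infty}\Pr(Z_N\ge1)\le1-e^{-\lambda}. \tag{4}$$

*Almost surely on $\{Z_N=0\}$, we have $\inf_x\|\hat G_N(x)\|>0$. On this event, no infinite CGD sequence converges unless its step sizes tend to zero.*

Without decision dependency, $J=H$ and $\lambda=1$. Including the decision in the neighbor search then still leaves no stationary point with limiting probability at least $1/e$.

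### 3.2 Cycles under a Constant Step Size

**THEOREM 2 (Cycle counts).** *Let $\tau=0$. For every fixed $P$, the counts $C_{N,1},\dots,C_{N,P}$ converge jointly in law to independent Poisson variables with means*

$$\lambda_p=\frac1p\cdot\frac{\det\big(I-(I-\eta H)^p\big)}{\det\big(I-(I-\eta J)^p\big)}.$$

*With probability tending to one, all these cycles are locally attracting. The total number of attracting cycles tends to infinity in probability.*

*Proof sketch:* A collection of cycles solves a system $\Phi(x_j)=x_{\pi(j)}$ for a permutation $\pi$. The same counting formula applies, with block-cyclic matrices in place of $H$ and $J$.

In particular, when $\tau=0$, with probability tending to one there is an open set of initial points from which CGD does not converge. Without decision dependency, $\lambda_p=1/p$ for every admissible step size, as for a uniform random permutation.

## 4 Numerical Values

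Table 1 evaluates the formulas above. It involves no simulation.

**Table 1. Limiting probability that no stationary point exists.**

| Regime | Formula | $\lambda=1/2$ | $\lambda=1$ | $\lambda=2$ |
|---|---|---|---|---|
| $\tau=0$ (smallest possible) | $e^{-\lambda}$ | 0.607 | 0.368 | 0.135 |
| $\tau=\infty$, $d=1$ | $1/(1+\lambda)$ | 0.667 | 0.500 | 0.333 |
| Upper bound in all regimes | $(1+e^{-2\lambda})/2$ | 0.684 | 0.568 | 0.509 |

Raising $k$ past the threshold makes the jumps of $\hat G_N$ smaller, yet it makes a stationary point less likely.

## 5 Conclusion and Future Directions

The kNN contextual gradient has no zero on a nonvanishing fraction of datasets. Continuous weights avoid this: with a Gaussian kernel, $\Phi$ maps $\mathcal X$ continuously into itself, and Brouwer's theorem gives a zero.

We have not determined the basins of the cycles, and hence the exact probability of convergence from a given start. The cycle law for $\tau>0$ also remains open. Our assumptions exclude tree weights and the nonsmooth newsvendor cost, both of which TDD uses in its experiments.

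## References

Arratia, R., S. Tavaré. 1992. The cycle structure of random permutations. *Ann. Probab.* 20.

Azaïs, J.-M., M. Wschebor. 2009. *Level Sets and Extrema of Random Processes and Fields*. Wiley.

Bertsimas, D., N. Kallus. 2020. From predictive to prescriptive analytics. *Management Sci.* 66.

Bobkov, S. G., G. P. Chistyakov. 2014. Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.* 199.

Boucheron, S., O. Bousquet, G. Lugosi. 2005. Theory of classification: A survey of some recent advances. *ESAIM Probab. Stat.* 9.

Cutler, J., M. Díaz, D. Drusvyatskiy. 2024. Stochastic approximation with decision-dependent distributions: Asymptotic normality and optimality. *J. Mach. Learn. Res.* 25.

Farina, G., J. C. Perdomo. 2026. The stability of online algorithms in performative prediction. arXiv:2602.24207.

Jagadeesan, M., C. Mendler-Dünner, M. Hardt. 2021. Alternative microfoundations for strategic classification. arXiv:2106.12705.

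Kovrijkine, O. 2001. Some results related to the Logvinenko–Sereda theorem. *Proc. Amer. Math. Soc.* 129.

Li, X., Y. Li, H. Zhong, L. Lei, Z. Deng. 2025. Statistical inference under performativity. arXiv:2505.18493.

Luan, N., Y. Xiao. 2012. Spectral conditions for strong local nondeterminism and exact Hausdorff measure of ranges of Gaussian random fields. *J. Fourier Anal. Appl.* 18.

Nair, V. N., L. A. Shepp, M. J. Klass. 1986. On the number of crossings of empirical distribution functions. *Ann. Probab.* 14.

Perdomo, J. C., T. Zrnic, C. Mendler-Dünner, M. Hardt. 2020. Performative prediction. *ICML*.

Pitt, L. D. 1978. Local times for Gaussian vector fields. *Indiana Univ. Math. J.* 27.

Portier, F. 2021. Nearest neighbor empirical processes. arXiv:2110.15083.

Reeds, J. A. 1985. Asymptotic number of roots of Cauchy location likelihood equations. *Ann. Statist.* 13.

Sun, H., X. Yu. 2026. Contextual stochastic optimization with decision-dependent uncertainty via nonparametric learning. arXiv:2607.11714.

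TDD. *Tackling Decision Dependency in Contextual Stochastic Optimization*. Manuscript.

# E-Companion

## EC.1 Tools and Conventions

We use three published results.

**(T1) Relative deviations** (see Boucheron et al. 2005). Let $\#A$ count the $u^i$ in $A$. For a class of finite VC dimension, with probability at least $1-N^{-2}$, every member $A$ satisfies

$$|\#A-N\Pr(u^1\in A)|\le C\Big(\sqrt{N\Pr(u^1\in A)\log N}+\log N\Big).$$

**(T2) Densities of sums** (Bobkov and Chistyakov 2014). A sum of $n$ independent vectors in $\mathbb R^d$, each with density at most $M$, has density at most $M(e/n)^{d/2}$.

**(T3) Logvinenko–Sereda theorem** (see Kovrijkine 2001). Call $E\subset\mathbb R^D$ *thick* if it meets every cube of some fixed side length in at least a fixed positive volume. Then $\int|\hat f|^2\le C_{E,R}\int_E|\hat f|^2$ for all $f\in L^2$ supported in $B(0,R)$.

By Borel–Cantelli, almost every sequence $(u^i)$ satisfies (T1) for large $N$, for Boolean combinations of any fixed number of balls and half-spaces. We condition on such a sequence, with the $x^i$ distinct. The limits below do not depend on it, so bounded convergence removes the conditioning from all statements about probabilities.

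Set

$$\mathcal U=B(x_{PS},1/\log N),\qquad\delta=\frac{h\log^2N}k,\qquad\langle t\rangle=\min\{t/h,1\},$$

and let $\mu(x)=k^{-1}\sum_{i\in S(x)}m(x,u^i)$, the conditional mean of $\hat G_N(x)$.

A tuple is *separated* if its pairwise distances are at least $\delta$. Constants may depend on the length of the tuple. A quantity is *negligible* if it is $O(e^{-c\log^2N})$.

The bisectors $\{x:\|\bar x-u^i\|=\|\bar x-u^j\|\}$ are hyperplanes, and $S(\cdot)$ is constant on each face of their arrangement. Hence $S(\cdot)$ takes at most $CN^{2d}$ values.

## EC.2 Proofs

**LEMMA EC.1 (Neighbor sets).** *The following hold uniformly on $\mathcal U$.*

*(a) If $t=\|x-x'\|\ge\delta$, then $|S(x)\triangle S(x')|=(2+o(1))k(1-K(t/h))$, which is of order $k\langle t\rangle$.*

*(b) If $t\ge\delta$, then $\mu(x)-\mu(x')=J(x-x')+o(t)$. If $t<\delta$, the difference is $O(\delta)$.*

*(c) Every separated tuple can be ordered so that the private sets $I_j=S(x_j)\setminus\bigcup_{i<j}S(x_i)$ satisfy $|I_j|\ge ck\langle\min_{i<j}\|x_i-x_j\|\rangle$ for $j\ge2$.*

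*(d) On a ball of radius $t\in[\delta,h]$, only $O(kt/h)$ indices change membership in $S(\cdot)$, and $S(\cdot)$ takes $O((kt/h)^{2d})$ values.*

**Proof.** Let $B_x$ be the kNN ball about $\bar x$. Its radius $h(x)$ is 1-Lipschitz. By (T1), $h(x)\sim h$ on $\mathcal U$ and $h(x)\le Ch$ on $\mathcal X$.

For $t\ge\delta$ we have $k\langle t\rangle\ge\log^2N$. So (T1) and continuity of $\rho$ give

$$\#A=\frac{k\operatorname{vol}A}{\omega_Dh^D}+o(k\langle t\rangle) \tag{EC.1}$$

for Boolean combinations $A\subset B(\bar x_{PS},2/\log N)$ of volume $O(h^D\langle t\rangle)$. Spheres contain $O(\log N)$ records, so ties are absorbed in the error.

(a) The sets $B_x\setminus B_{x'}$ and $B_{x'}\setminus B_x$ have volume $O(h^D\langle t\rangle)$. Up to ties, they contain equally many records. By (EC.1), their volumes differ by $o(h^D\langle t\rangle)$, and therefore

$$h(x)-h(x')=o(h\langle t\rangle). \tag{EC.2}$$

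Each volume is thus $(1+o(1))\omega_Dh^D(1-K(t/h))$. Apply (EC.1) again.

(b) Changing the first argument of $m$ contributes $H(x-x')+o(t)$. To change the neighbor set, pair the indices of $S(x)\setminus S(x')$ with those of $S(x')\setminus S(x)$. There are $O(k\langle t\rangle)$ pairs, each at distance $O(h+t)$, and $\langle t\rangle(h+t)\le2t$. This change therefore contributes $\partial_um(x_{PS},\bar x_{PS})\,b+o(t)$, where

$$b=\frac1k\Big(\sum_{S(x)\setminus S(x')}-\sum_{S(x')\setminus S(x)}\Big)(u^i-\bar x).$$

Apply (EC.1) to the two ball differences intersected with coordinate half-spaces, and integrate over the threshold. This gives

$$b=\frac1{\omega_Dh^D}\Big(\int_{B_x}-\int_{B_{x'}}\Big)(u-\bar x)\,du+o(t)=\bar x-\bar x'+o(t).$$

The chain rule for $G$ proves the first claim. For $t<\delta$, compare both points with a third at distance $2\delta$ from $x$.

(c) A union bound on the sphere gives a unit vector $e$ with $|e^T(x_i-x_j)|\ge2c\|x_i-x_j\|$ for all pairs. Order the points by increasing $e^Tx_j$, and put $t=\min\{h,\min_{i<j}\|x_i-x_j\|\}$.

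Consider the points $\bar x_j+b\vartheta$, where $\vartheta$ is a unit vector within $c$ of $(e,0)$ and $h(x_j)-ct/2<b<h(x_j)$. For $i<j$, their distance from $\bar x_i$ is at least $b+c\|x_i-x_j\|$. By (EC.2), this exceeds $h(x_i)$. Hence $B_{x_j}\setminus\bigcup_{i<j}B_{x_i}$ has volume of order $h^{D-1}t$, and (EC.1) applies.

(d) If the ball is centered at $g$, only records whose distance from $\bar g$ is within $2t$ of $h(g)$ can change membership. There are $O(kt/h)$ of them by (EC.1). Count the faces cut out by their bisectors. ∎

### Proof of Proposition 1

On $\mathcal X$ we have $\|\mu-G\|\le Ch$. By Lemma EC.1(b), the map $T(x)=x-J^{-1}\mu(x)$ satisfies $\|T(x)-T(x')\|\le\frac12\|x-x'\|+C\delta$ on $\mathcal U$. Its iterates from $x_{PS}$ stay within $O(h)$ of $x_{PS}$, and their steps are eventually $O(\delta)$. So there is a point $x_N=x_{PS}+O(h)$ with $\mu(x_N)=O(\delta)$, and

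$$\mu(x)=J(x-x_N)+o(\|x-x_N\|)+O(\delta)\quad\text{on }\mathcal U. \tag{EC.3}$$

Apply Hoeffding's inequality to every neighbor set occurring on $\mathcal X$ and every point of a $1/N$-net. With uniform continuity, this gives an event $\mathcal E$, whose complement has negligible probability, on which

$$\sup_{\mathcal X}\|\hat G_N-\mu\|\le k^{-1/2}\log N,\qquad\sup_{x\in\mathcal U}\|DF_{S(x)}(x)-H\|=o(1).$$

Every cycle lies in $\mathcal X$, because $\|\Phi(x)\|\le(1-\eta\gamma)\|x\|+\eta\max_y\|\nabla_xl(0,y)\|$. On $\mathcal E$,

$$\|\Phi(x)-x_{PS}\|\le\theta\|x-x_{PS}\|+O(h+k^{-1/2}\log N).$$

Taking the maximum over a cycle shows that the cycle lies in $\mathcal U$. There, (EC.3) gives

$$\|\Phi(x)-x_N\|\le(\theta+o(1))\|x-x_N\|+O(k^{-1/2}\log N).$$

Hence on $\mathcal E$ every cycle lies in $\mathcal B=B(x_N,k^{-1/2}\log^2N)$. ∎

### Proof of Proposition 2

We first prove that, for points in $B(0,R)$ and with $t_0=0$,

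$$\operatorname{Var}\big(\zeta(t)\mid\zeta(t_1),\dots,\zeta(t_n)\big)\ge c_Rb,\qquad b=\min_{0\le i\le n}\|t-t_i\|. \tag{EC.4}$$

Bounds of this type are due to Pitt (1978) and Luan and Xiao (2012). We include a short argument covering both of our fields.

Embed $\mathbb R^d$ in $\mathbb R^D$. A linear prediction error has the form $\int\zeta\,d\alpha$, where $\alpha$ has mass one at $t$, is otherwise supported on the $t_i$, and has total mass zero. Its variance is $\int|\hat\alpha|^2\psi$. Here $\psi(\xi)=c\|\xi\|^{-D-1}$ if $\tau=\infty$, and $\psi=c|\widehat{\mathbf 1_{B(0,\tau)}}|^2$ otherwise. In the latter case the Bessel asymptotics give

$$\psi(\xi)=c\|\xi\|^{-D-1}\big(\cos^2(\tau\|\xi\|-\text{const})+o(1)\big).$$

In both cases, $\psi\ge c\|\xi\|^{-D-1}$ on a thick set.

Let $\chi\ne0$ be smooth and supported in $B(0,1/2)$, and put $f=\alpha*\chi(\cdot/b)$. Then $f$ is supported in $B(0,2R)$. The bump at $t$ overlaps no other bump, so $\int f^2\ge cb^D$. Also $|\hat f|^2\le Cb^{D-1}|\hat\alpha|^2\|\xi\|^{-D-1}$. By (T3), $cb^D\le C_Rb^{D-1}\int|\hat\alpha|^2\psi$, which is (EC.4).

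Successive conditioning now gives

$$\sup q_{\mathbf t}\le C_R^n\prod_{j=1}^n\sum_{i=0}^{j-1}\|t_j-t_i\|^{-d/2}.$$

The integral of this bound over $B(0,R)^n$ is at most $C_R^nn!$. By dominated convergence, the expected product of $n$ approximations to $\Lambda_R$ tends to the expression in (3) as $\epsilon_1,\dots,\epsilon_n\to0$. The approximations are therefore Cauchy in $L^n$ for every even $n$. ∎

### Joint Densities

Define

$$s=\begin{cases}k^{-1/2},&\tau<\infty,\\ 2c_0/(kh),&\tau=\infty,\end{cases}\qquad\sigma(t)=\sqrt{\langle t\rangle/k}.$$

In every regime, $\delta=o(s)$, $s=O(k^{-1/2})$, $ks\to\infty$, and

$$c\min\{t,1\}\le\sigma(st)^2/s^2\le C(1+t). \tag{EC.5}$$

For a tuple $\mathbf x=(x_1,\dots,x_r)$, put $V_j=\hat G_N(x_j)-\mu(x_j)$ and

$$\Pi(\mathbf x)=k^{d/2}\sum_{\text{orderings}}\ \prod_{j\ge2}\sigma\big(\min_{i<j}\|x_i-x_j\|\big)^{-d}.$$

We use the coordinates

$$x_1=x_N+k^{-1/2}w,\qquad x_j=x_1+st_j,\qquad t_1=0. \tag{EC.6}$$

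**LEMMA EC.2 (Density bound and local limit).**

*(a) For separated $\mathbf x\in\mathcal U^r$, the vector $V$ has a continuous density $f_{\mathbf x}$ with*

$$f_{\mathbf x}(v)\le C\,\Pi(\mathbf x)\exp\Big(-ck\max_i\|v_i\|^2-c\max_{i\ne j}\frac{\|v_i-v_j\|^2}{\sigma(\|x_i-x_j\|)^2}\Big).$$

*(b) Fix $w$ and distinct $t_j$. The density of $\tilde V=\big(\sqrt kV_1,((V_j-V_1)/s)_{j\ge2}\big)$ converges uniformly to a Gaussian density that does not depend on $w$. For $\tau>0$, its last $r-1$ blocks have the law of $(W(t_j))_{j\ge2}$. For $\tau=0$, the limits of the $\sqrt kV_j$ are independent $N(0,\Sigma)$ vectors.*

**Proof.** (a) Use the order in Lemma EC.1(c). Condition on the outcomes outside the private sets, and reveal $I_1,I_2,\dots$ in turn. The vector $V_j$ involves no later private set. By (T2), its conditional density is at most $C(k/\sqrt{|I_j|})^d$. Hence $f_{\mathbf x}\le C\Pi$.

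For fixed $M$, split each atom of the Venn diagram of the sets $S(x_j)$ into $M$ nearly equal parts. This writes $V$ as a sum of independent centered vectors $V^{(1)},\dots,V^{(M)}$. For large $N$, the same argument bounds each of their densities by $CM^{rd/2}\Pi$.

Take $M=2$. The convolution of two bounded densities is continuous. For any linear map $A$, splitting the convolution integral gives

$$f_{\mathbf x}(v)\le C\,\Pi\sum_{g=1}^2\Pr\big(\|AV^{(g)}\|\ge\|Av\|/2\big).$$

For $Av=v_i$, the squared bounds on the independent summands add up to $O(1/k)$. For $Av=v_i-v_j$, they add up to at most

$$Ck^{-2}\big(|S(x_i)\triangle S(x_j)|+k\|x_i-x_j\|^2\big)\le C\sigma(\|x_i-x_j\|)^2.$$

Hoeffding's inequality proves (a).

(b) Evaluating all centered sample gradients at $x_1$ changes each $V_j$ by a term of variance $O(s^2/k)$. These gradients have covariance $\Sigma+o(1)$, uniformly in the index. Lemma EC.1(a) then gives

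$$s^{-2}\operatorname{Cov}(V_i-V_j)\to\Gamma_\tau(\|t_i-t_j\|)\Sigma\qquad(\tau>0).$$

For $\tau=0$, the neighbor sets are eventually disjoint. Also $k\operatorname{Cov}V_1\to\Sigma$. The covariance between the first and $j$th blocks is $-|S(x_1)\setminus S(x_j)|\,k^{-3/2}s^{-1}\Sigma+o(1)$, which converges. The remaining covariances follow by polarization.

The summands of $\tilde V$ are $O(1/(ks))=o(1)$, so the central limit theorem applies. The limit is nondegenerate, because the densities of $\tilde V$ are uniformly bounded by (a) and (EC.5).

It remains to control the characteristic function $\varphi$ of $\tilde V$ at high frequencies. For large $N$, each $\sqrt M\tilde V^{(g)}$ has density and second moment bounded independently of $M$. Such a vector has characteristic function of modulus at most $1-c$ outside the unit ball. Indeed, half its mass lies in a fixed ball. In that ball, the set where $\xi^Tv$ is close to a given phase modulo $2\pi$ has small volume, uniformly over $\|\xi\|\ge1$.

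Use this bound for $M-2$ factors of $\varphi$, and Plancherel's identity for the other two. We obtain

$$\int_{\|\xi\|\ge\sqrt M}|\varphi|\le CM^{rd/2}(1-c)^{M-2}.$$

Let $N\to\infty$ and then $M\to\infty$. The characteristic functions converge in $L^1$, so the densities converge uniformly. ∎

### Counting Solutions

For a permutation $\pi$ of $\{1,\dots,r\}$, a *solution* is a tuple of distinct points with $\Phi(x_j)=x_{\pi(j)}$ for all $j$. For $R\in(0,\infty]$, let $\mathcal N_{\pi,R}$ count the solutions with $\max_j\|x_j-x_1\|\le Rs$.

**LEMMA EC.3 (Moments).**

*(a) If $\tau=0$, then $\mathbb E\mathcal N_{\pi,\infty}\to\prod p\lambda_p$. The product runs over the cycles of $\pi$, with $p$ the cycle length.*

*(b) If $\tau>0$, then $\mathbb E\mathcal N_{\mathrm{id},R}\to\lambda^r\,\mathbb E\Lambda_R^{r-1}<\infty$.*

*In both cases, solutions that are not separated contribute $o(1)$.*

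**Proof.** *Step 1: a Kac–Rice formula.* For a tuple $\mathbf S$ of neighbor sets, define

$$\Psi_{\mathbf S}(\mathbf x)_j=F_{S_j}(x_j)-(x_j-x_{\pi(j)})/\eta.$$

The map $\eta\Psi_{\mathbf S}$ is a linear isometry minus a $(1-\eta\gamma)$-contraction. So $\Psi_{\mathbf S}$ is a diffeomorphism with deterministic bi-Lipschitz constants, and it has exactly one zero $\mathbf x_{\mathbf S}$. There are thus at most $CN^{2dr}$ solutions, and we may discard events of negligible probability. In particular, we may restrict attention to $\mathcal B^r$.

Let $A\subset\mathcal B^r$ be a set of separated tuples whose boundary has measure zero. Let $A_{\mathbf S}$ be the part where $S(x_j)=S_j$ for all $j$. If $A_{\mathbf S}\ne\emptyset$, the private sets give $\Psi_{\mathbf S}(\mathbf x)$ a density that is bounded locally uniformly in $\mathbf x$. The Lipschitz bound then shows that $\mathbf x_{\mathbf S}$ has a density. It almost surely avoids $\partial A_{\mathbf S}$ and all bisectors. Therefore, as $\epsilon\to0$,

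$$\frac{\operatorname{vol}\{\mathbf x\in A_{\mathbf S}:\|\Psi_{\mathbf S}(\mathbf x)\|\le\epsilon\}}{\omega_{rd}\,\epsilon^{rd}}\longrightarrow\frac{\mathbf 1\{\mathbf x_{\mathbf S}\in A_{\mathbf S}\}}{|\det D\Psi_{\mathbf S}(\mathbf x_{\mathbf S})|}$$

almost surely and boundedly. By Lemma EC.2(a), the expectation of the left side tends to $\int_{A_{\mathbf S}}f_{\mathbf x}(v(\mathbf x))\,d\mathbf x$, where

$$v_j(\mathbf x)=(x_j-x_{\pi(j)})/\eta-\mu(x_j).$$

For $Q\in\{H,J\}$, put $(\mathsf L_Q\mathbf x)_j=Qx_j-(x_j-x_{\pi(j)})/\eta$. Diagonalizing the cyclic shifts gives

$$|\det\mathsf L_Q|=\eta^{-rd}\prod_{\text{cycles of }\pi}\det\big(I-(I-\eta Q)^p\big)>0.$$

On $\mathcal E$, the Jacobian at any solution is $\mathsf L_H+o(1)$. Summing over $\mathbf S$, we get, up to a negligible additive error,

$$\mathbb E\#\{\text{solutions in }A\}=(1+o(1))\,|\det\mathsf L_H|\int_Af_{\mathbf x}(v(\mathbf x))\,d\mathbf x. \tag{EC.7}$$

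*Step 2: separated solutions.* Change to the coordinates (EC.6). In case (a), (EC.3) and the invertibility of $\mathsf L_J$ give $\sqrt k\|v\|\ge c(\|w\|+\max_j\|t_j\|)-1$. In case (b), (EC.3) and Lemma EC.1(b) give $\sqrt k\|v_1\|\ge c\|w\|-1$ and $\|v_j-v_1\|\ge cs\|t_j\|$.

By Lemma EC.2(a) and (EC.5), the new integrand is in both cases at most

$$Ce^{-c\|w\|^2-c\max_j\|t_j\|}\sum_{\text{orderings}}\ \prod_{j\ge2}\min\big\{1,\min_{i<j}\|t_i-t_j\|\big\}^{-d/2}. \tag{EC.8}$$

This is integrable. For each ordering, measure positions from the first point and integrate the later points in reverse order, using $d/2<d$.

We may thus pass to the limit by Lemma EC.2(b). In case (a), the integral tends to that of a fixed Gaussian density composed with $-\mathsf L_J$, which is $1/|\det\mathsf L_J|$. In case (b), the limiting density is evaluated at $(-Jw,-Jt_2,\dots,-Jt_r)$. Integrating out $w$ leaves $1/\det J$ times the density of $(W(t_j))_{j\ge2}$. By (3), the separated solutions have the stated limits.

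*Step 3: the remaining solutions.* We may assume that a solution has diameter at most $2s\log^2N$. For $\tau<\infty$, this holds throughout $\mathcal B$. For $\tau=\infty$, (EC.7) and (EC.8) with $r=2$ show that two zeros farther apart occur with negligible probability.

Take a solution that is not separated, and label a closest pair $x_1,x_2$. Then $S(x_1)\ne S(x_2)$. Otherwise one contraction would act on both points, and their images would form a closer pair.

Put $\delta_\nu=\delta\log^\nu N$. For some $\nu\in\{0,\dots,r^2\}$, no pairwise distance lies in $(\delta_\nu,\delta_{\nu+1}]$. The points then form $b$ clusters of diameter at most $\delta_\nu$, at mutual distances greater than $\delta_{\nu+1}$. Choose a representative of each cluster, including $x_1$. Round the representatives to points $g_1,\dots,g_b$ of a grid of mesh $\delta$.

The *type* of the solution records these labels, $\nu$, the clusters, the grid points and $\mathbf S$. Each type has at most one solution. By Lemma EC.1(d), each choice of grid points admits only $(\log N)^{O(1)}$ geometrically possible types.

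Fix such a type. A solution forces each of the following vectors to lie within $C\delta_\nu$ of a value determined by the type:

- the difference $F_{S_1}(g_1)-F_{S_2}(g_1)$;
- the $b$ vectors $F_S(g)$, where $S$ and $g$ belong to a representative.

The first vector depends only on the outcomes in the nonempty set $S_1\triangle S_2$, so it has density at most $Ck^d$. This set has $O(\log^2N)$ elements by Lemma EC.1(d). The representatives have private sets of size at least $c\log^3N$, and deleting $S_1\triangle S_2$ leaves at least half of each. Given the outcomes in $S_1\triangle S_2$, the other $b$ vectors therefore have joint density at most $C\Pi(\mathbf g)$. The type occurs with probability at most

$$C(k\delta_\nu)^d\,\delta_\nu^{bd}\,\Pi(\mathbf g).$$

On each relevant grid box, $\Pi$ varies by a bounded factor. So $\delta^{bd}\sum_{\mathbf g}\Pi(\mathbf g)$ is at most a constant times the integral of $\Pi$ over tuples with $\|w\|,\|t_j\|\le C\log^2N$. By (EC.5), this integral is $(\log N)^{O(1)}$. Since $k\delta=h\log^2N$, the total contribution is at most $h^d(\log N)^{O(1)}$, which tends to zero. ∎

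### Proof of Theorem 1

(a) The count $\mathcal N_{\mathrm{id},\infty}$ is the $r$th falling factorial of $Z_N$. By Lemma EC.3(a), its mean tends to $\lambda^r$. This gives the Poisson limit.

(b) Lemma EC.3(b) gives $\mathbb EZ_N\to\lambda$. Reweight the law of the outcomes by $Z_N/\mathbb EZ_N$, and choose one zero uniformly. Let $Y_R$ count the other zeros within distance $Rs$ of it.

By Lemma EC.3(b), the $n$th factorial moment of $Y_R$ tends to $\lambda^n\mathbb E\Lambda_R^n$. For finite $R$, the bound in (3) shows that these moments determine the law. So $Y_R$ converges to a Poisson variable with random mean $\lambda\Lambda_R$.

The mean of $Y_\infty-Y_R$ tends to $\lambda\mathbb E(\Lambda-\Lambda_R)$, which vanishes as $R\to\infty$. The convergence therefore extends to $Y_\infty=Z_N-1$. Undoing the reweighting gives

$$\Pr(Z_N=n)\to\frac{\lambda^n}{n!}\,\mathbb E\big[\Lambda^{n-1}e^{-\lambda\Lambda}\big],\qquad n\ge1. \tag{EC.9}$$

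Since $\mathbb EZ_N$ is bounded, we may sum over $n$:

$$\Pr(Z_N\ge1)\to\int_0^\lambda\mathbb Ee^{-v\Lambda}\,dv. \tag{EC.10}$$

We next show that $\mathbb E[1/\Lambda]\le1$. The law of $\Lambda$ depends only on $(D,\tau,J,\Sigma)$. For $\kappa\ge\beta$, consider the auxiliary model

$$l(x,y)=\frac\kappa2\|x\|^2-x^Ty,\qquad y^i=\frac{(\kappa I-J)x^i}{\sqrt{1+\|x^i\|^2}}+e^i.$$

Here the independent noise $e^i$ is uniform on a centered ellipsoid with covariance $\Sigma$. Give $u^i$ a Gaussian density whose value at $(0,z)$ is $\rho(\bar x_{PS})$.

Since $\|I-J/\kappa\|<1$, this model satisfies Assumptions 1–4. It has the same $(D,\tau,J,\Sigma)$, and its determinant ratio is $\kappa^d/\det J$. The right side of (EC.10) for this model is at most one. Letting $\kappa\to\infty$ gives $\mathbb E[1/\Lambda]\le1$, and in particular $\Lambda>0$ almost surely.

Thus (b) defines a probability law, with $\mathbb EL=1$ and $\mathbb EL^2=\mathbb E\Lambda$. Equation (EC.9) is the claimed limit for $n\ge1$, and the case $n=0$ follows by complementation.

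(c) The limit law has variance $\lambda+\lambda^2(\mathbb E\Lambda-1)$. Write $\Gamma=\Gamma_\tau$, and let $\phi_\Sigma$ be the $N(0,\Sigma)$ density. By (3),

$$\mathbb E\Lambda=\det J\int_{\mathbb R^d}\Gamma(\|t\|)^{-d/2}\,\phi_\Sigma\Big(\frac{Jt}{\sqrt{\Gamma(\|t\|)}}\Big)\,dt.$$

Substitute $t'=t/\sqrt{\Gamma(\|t\|)}$. This is a radial bijection with Jacobian $\Gamma^{-d/2}\big(1-\|t\|\Gamma'/(2\Gamma)\big)$. Hence $\mathbb E\Lambda$ is the average of

$$\Big(1-\frac{\|t\|\,\Gamma'(\|t\|)}{2\,\Gamma(\|t\|)}\Big)^{-1}$$

against the probability density $\det J\,\phi_\Sigma(Jt')$.

Since $\Gamma$ is concave and nondecreasing with $\Gamma(0)=0$, this expression lies in $[1,2]$. For $\tau=\infty$, it equals $2$. For finite $\tau$, it exceeds $1$ when $\|t\|<2\tau$ and equals $1$ when $\|t\|>2\tau$. This proves (c).

(d) For $d=1$, the two halves of $Jt+W(t)$ are independent Brownian motions with opposite nonzero drifts. By the strong Markov property, the total local time of each at zero is exponential. By symmetry and $\mathbb E\Lambda=2$, each normalized half has mean one. So $\Lambda$ has density $ve^{-v}$, and $L$ has density $e^{-v}$. Integrating the Poisson probabilities gives the geometric law. ∎

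### Proof of Corollary 1

Jensen's inequality gives $\mathbb Ee^{-\lambda L}\ge e^{-\lambda}$, which is the upper bound in (4). It also gives $\mathbb Ee^{-v\Lambda}\ge e^{-2v}$. By (EC.10), this proves the lower bound for $\tau>0$. For $\tau=0$, the lower bound is immediate.

As in Step 1 of Lemma EC.3, each $\hat x_S$ has a density. It almost surely avoids the bisectors, so $S(\cdot)$ is constant near it. If $Z_N=0$, that constant differs from $S$. Thus $\hat x_S$ is at positive distance from $\{x:S(x)=S\}$.

There are finitely many sets $S$, and $\|F_S(x)\|\ge\gamma\|x-\hat x_S\|$. Hence $\inf_x\|\hat G_N(x)\|>0$. Every CGD step has length at least its step size times this infimum, which proves the last claim. ∎

### Proof of Theorem 2

Let $\pi$ have $n_p$ cycles of length $p$ for each $p\le P$. A solution assigns distinct orbits to the cycles of $\pi$ and selects a starting point on each. Therefore

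$$\mathcal N_{\pi,\infty}=\prod_{p\le P}p^{n_p}\,C_{N,p}(C_{N,p}-1)\cdots(C_{N,p}-n_p+1).$$

By Lemma EC.3(a), the joint factorial moments of the cycle counts tend to $\prod_p\lambda_p^{n_p}$. This proves the independent Poisson limit.

With probability tending to one, every cycle of period at most $P$ is separated and lies in $\mathcal B$. By Step 1 of Lemma EC.3, its points almost surely avoid the bisectors. The map $\Phi$ is then a contraction near each of them, so the cycle is locally attracting.

Finally, $\|I-\eta H\|<1$ and $\|I-\eta J\|<1$ imply $p\lambda_p\to1$. Hence $\sum_p\lambda_p=\infty$. Letting $N\to\infty$ and then $P\to\infty$ shows that the number of attracting cycles diverges in probability. ∎
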